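# Omniprediction and Between-ness: A Converse, Sharp Bias Bounds, and Equalized Odds

Claude

*Autonomous unpublished manuscript*

An omnipredictor competes with a benchmark class under many losses at once. Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala [CGK+26] showed that moving an omnipredictor pointwise toward the truth gives another omnipredictor. They used this *between-ness* operation to turn a calibrated omnipredictor into one whose mean is off by $1/4$. We ask whether the operation accounts for all omnipredictors:

> *Does every omnipredictor arise from a calibrated one by moving toward the truth?*

For proper losses and benchmark classes closed under post-processing, the answer is yes, provided the truth is revealed in stages. We also determine how much freedom this leaves.

- **Between-ness generates all omnipredictors.** A predictor with $n$ values is a perfect omnipredictor if and only if it can be reached from a calibrated one in $2n-2$ between-ness steps. Linearly many steps can be necessary. A limiting form holds for any finite number of labels.
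- **The largest possible bias is $1/e$.** With $T$ steps it is exactly $(T/(T+1))^{T+1}$, so $1/4$ is the case $T=1$.
- **Omniprediction is compatible with equalized odds.** It escapes the impossibility theorem of Kleinberg, Mullainathan and Raghavan, and we characterize exactly when.

## 1 Introduction

Let $(\mathbf x,\mathbf y)$ be drawn from a distribution on $\mathcal X\times\{0,1\}$, and let $p^*(x)=\mathbf E[\mathbf y\mid x]$. A predictor $p:\mathcal X\to[0,1]$ is an *omnipredictor* [GKR+22] if a decision maker who takes it at face value does as well as the best hypothesis in a class $\mathcal C$, whatever her loss. The standard constructions go through multicalibration [HKRR18] or loss outcome indistinguishability (loss OI) [GHK+23].

Gopalan, Kim and Reingold [GKR23] asked whether omniprediction can be characterized through multigroup fairness. The work of [CGK+26] rules out a direct characterization: an omnipredictor can have expected accuracy error $\mathsf{EAE}(p)=|\mathbf E[p(\mathbf x)]-\mathbf E[\mathbf y]|$ equal to $1/4$. Their example starts from a calibrated predictor and moves some of its predictions to $p^*$.

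The example shows that the set of omnipredictors is large, but does not describe it. A description is useful because failures of calibration need not be defects. Accuracy in expectation is the only consequence of calibration used in the impossibility theorem of [KMR17], so a guarantee that does not imply it may be compatible with more notions of fairness.

### 1.1 Results Overview

**Between-ness generates all omnipredictors (Section 3).** Imagine a forecaster who starts out calibrated and then receives information in stages. At each stage she moves her prediction some fraction of the way toward her current posterior. The fraction can depend on everything she has seen. We call her sequence of predictions a *chain*.

**Theorem 1.1.** *A predictor with $n$ values is a perfect omnipredictor if and only if it is the end of a chain of length $2n-2$ that starts at a calibrated perfect omnipredictor.*

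The "if" direction follows from the argument of [CGK+26]. We prove the converse by running time backward, in three steps.

1. We express omniprediction as a convex lower bound on a curve attached to the predictor. The bound identifies the calibrated predictor we aim for.
2. We move predictions *away* from their conditional label means. One upward sweep and one downward sweep use up exactly the slack between the curve and the bound.
3. We read these moves in reverse order, and they form a chain.

Theorem 3.5 covers approximate omnipredictors with arbitrary range, and Theorem 3.6 covers more than two labels. Corollary 3.3 gives a characterization of omniprediction in terms of multicalibration, which is a positive answer to a form of the question of [GKR23].

**The largest possible bias is $1/e$ (Section 4).** On every instance, we determine all distributions that an omnipredictor can have. They form an interval in the stochastic order. The worst case over instances is as follows.

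**Theorem 1.2.** *The largest $\mathsf{EAE}$ of a perfect omnipredictor is $1/e$. The largest $\mathsf{EAE}$ at the end of a chain of length $T$ is $(T/(T+1))^{T+1}$.*

**Omniprediction is compatible with equalized odds (Section 5).** Partition $\mathcal X$ into groups with unequal base rates. A score that satisfies equalized odds and is accurate in expectation within each group must predict the label perfectly [KMR17]. We give a necessary and sufficient condition, for every benchmark class, for equalized odds to be compatible with omniprediction within each group. When the benchmarks are the groups' own base rates, the condition has a closed form.

**Theorem 1.3.** *Let $\rho$ be the largest odds ratio between two base rates. A score that satisfies equalized odds and does as well as the base rate, in every group and for every proper loss, exists if and only if each group's optimal ROC curve lies on or above the curve*
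$$\frac{\mathrm{TPR}}{1-\mathrm{TPR}}=\rho\cdot\frac{\mathrm{FPR}}{1-\mathrm{FPR}}.$$

For base rates $0.4$ and $0.5$, the area under this curve is about $0.57$. Calibration within groups would require area $1$.

**Summary.** An omnipredictor can be miscalibrated only in the ways that under-reaction to information can produce. Our results are structural. They allow randomized predictors, and the constructions in Sections 4 and 5 use $p^*$, so we make no claim that those predictors are efficiently learnable.

### 1.2 Related Work

When two predictors are both calibrated, dominance under all proper losses is the convex order, and martingale representations are classical [Bla53, Str65, KZ18]. Theorems 3.2 and 3.6 remove the assumption that the better predictor is calibrated.

Von Beringe and Whitmeyer [vBW24] show that an agent who under-reacts once does at least as well as one who uses the prior. They prove a converse for signals with two values. By Theorem 4.3, a single step no longer suffices with three values. Morris and Shin [MS97] give a necessary and sufficient condition for incorrect beliefs to do as well as the prior. Feng, Qian and Tang [FQT25] compute the worst-case payoff gap between two miscalibrated binary predictors through a dual flow problem. To our knowledge, the representation by chains is new.

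The reduction to threshold losses is standard [Sch89, KLST23, GT25]. The constants in Theorem 1.2 are those of the maximal and prophet inequalities of [DP80, HK83], and the upper envelope in Theorem 4.2 has the form of Hobson's bound on the maximum of a martingale [Hob98]. Our contribution there is to show that these quantities govern omniprediction.

Our treatment of equalized odds uses the ROC geometry of [HPS16]. The closest result is by Reich and Vijaykumar [RV21], who characterize when a calibrated score can have equal error rates at *one* prescribed threshold. Their critical point traces out the curve of Theorem 1.3 as the threshold varies. We show that a single score serves all thresholds once calibration is relaxed to omniprediction.

## 2 Preliminaries

Let $\mu=\mathbf E[\mathbf y]$. We write $p$ for the random variable $p(\mathbf x)$ and ignore null sets. Predictors may be randomized: we append independent random seeds to $\mathbf x$ whenever needed. A predictor $q$ is *calibrated* if $\mathbf E[\mathbf y\mid q]=q$.

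**Losses and benchmarks.** We extend each loss $\ell:\{0,1\}\times[0,1]\to\mathbb R$ to be affine in its first argument. It is *proper* if $\ell(m,m)\le\ell(m,v)$ for all $m,v$. Put $\partial\ell(v)=\ell(1,v)-\ell(0,v)$, and let $\mathcal L$ be the class of proper losses with $\partial\ell(0)-\partial\ell(1)\le1$. This is only a normalization.

Throughout, $\mathcal C$ is a nonempty class of predictors that is closed under measurable post-processing. In particular, it contains the class $\mathcal C_0$ of constants. We write $p\in\mathrm{OP}_\varepsilon(\mathcal C)$ if
$$\mathbf E[\ell(\mathbf y,p)]\le\mathbf E[\ell(\mathbf y,c)]+\varepsilon\qquad\text{for all }\ell\in\mathcal L,\ c\in\mathcal C.$$
Members of $\mathrm{OP}_0(\mathcal C)$ are *perfect* omnipredictors. For real $\theta$, define
$$U_p(\theta)=\mathbf E\big[(\mathbf y-\theta)\mathbf 1[p>\theta]\big],\qquad V(\theta)=\sup_{c\in\mathcal C\text{ Boolean}}\mathbf E[(\mathbf y-\theta)c],\qquad V_0(\theta)=(\mu-\theta)_+.$$
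The function $U_p$ is right-continuous. The function $V$ is convex with slopes in $[-1,0]$, and $V\ge V_0$, with equality for $\mathcal C=\mathcal C_0$. All three functions agree outside $[0,1)$.

**Lemma 2.1.** *$p\in\mathrm{OP}_\varepsilon(\mathcal C)$ if and only if $U_p\ge V-\varepsilon$.*

*Proof.* For necessity, use the losses $(\theta-y)\mathbf 1[v>\theta]\in\mathcal L$ with $\theta\in[0,1)$.

For sufficiency, fix $\ell\in\mathcal L$. The function $v\mapsto\ell(v,v)$ is concave with supergradient $\partial\ell(v)$. So for $\lambda\in(0,1)$, the set $S_\lambda=\{v:\partial\ell(0)-\partial\ell(v)>\lambda\}$ has the form $(\theta_\lambda,1]$ or $[\theta_\lambda,1]$. We have
$$\ell(y,v)=\ell(y,0)-\int_0^1(y-\theta_\lambda)\mathbf 1[v\in S_\lambda]\,d\lambda,$$
because both sides have slope $\partial\ell(v)$ in $y$, and both equal $\ell(0,0)+\int_0^v\partial\ell$ at $y=v$. For $v=c$, the integrand has expectation at most $V(\theta_\lambda)$. For $v=p$, its expectation is $U_p(\theta_\lambda)$ or $U_p(\theta_\lambda-)$, and both are at least $V(\theta_\lambda)-\varepsilon$. ∎

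The next lemma is the inequality behind the between-ness theorem of [CGK+26]. We give a proof that works for any number of labels.

**Lemma 2.2.** *If $\ell$ is proper and $v'$ lies on the segment from $v$ to $m$, then $\ell(m,v')\le\ell(m,v)$.*

*Proof.* Assume $v'\ne v$. The affine function $\ell(\cdot,v')-\ell(\cdot,v)$ is nonnegative at $v$ and nonpositive at $v'$, so it is nonpositive at $m$. ∎

**Signals.** The *ROC region* of a signal is the set of pairs (false positive rate, true positive rate) attained by randomized classifiers based on it. It is compact, convex and symmetric about $(1/2,1/2)$, and it contains $(0,0)$ and $(1,1)$.

**Theorem 2.3** ([Bla53]). *Let $0<\mu<1$, and let $\mathbf s,\mathbf s'$ be real signals, each jointly distributed with $\mathbf y$. The following are equivalent:*

1. *Some randomized function of $\mathbf s$ has the same joint law with $\mathbf y$ as $\mathbf s'$.*
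2. *$\mathbf E(\mathbf E[\mathbf y\mid\mathbf s]-\theta)_+\ge\mathbf E(\mathbf E[\mathbf y\mid\mathbf s']-\theta)_+$ for all $\theta$.*
3. *The ROC region of $\mathbf s$ contains that of $\mathbf s'$.*

## 3 Omniprediction and Between-ness

**Definition 3.1.** Predictors $p_0,\dots,p_T$ form a *chain of length $T$* if there are finite $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ on the domain such that, with $m_t=\mathbf E[\mathbf y\mid\mathcal F_t]$:

- each $p_t$ is $\mathcal F_t$-measurable;
- $p_0=m_0$, so $p_0$ is calibrated;
- for $t\ge1$, $p_t$ lies pointwise between $p_{t-1}$ and $m_t$.

Conditioning on $\mathcal F_t$ and applying Lemma 2.2 gives, for every proper loss,
$$\mathbf E[\ell(\mathbf y,p_t)]=\mathbf E[\ell(m_t,p_t)]\le\mathbf E[\ell(m_t,p_{t-1})]=\mathbf E[\ell(\mathbf y,p_{t-1})].\tag{1}$$

Theorem 1.1 is the case $\varepsilon=0$ of the following result.

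**Theorem 3.2.** *Let $p$ take $n$ values and let $\varepsilon\ge0$. The following are equivalent:*

*(a) $p\in\mathrm{OP}_\varepsilon(\mathcal C)\cap\mathrm{OP}_0(\mathcal C_0)$.*

*(b) $p$ is the end of a chain with $p_0\in\mathrm{OP}_\varepsilon(\mathcal C)$.*

*The chain can be chosen to consist of randomized post-processings of $p$, with*
$$p_0\le\dots\le p_{n-1}\ge\dots\ge p_{2n-2}=p.$$

*Proof.* A calibrated predictor lies in $\mathrm{OP}_0(\mathcal C_0)$, so (b) implies (a) by (1). Now assume (a), and let $v_1<\dots<v_n$ be the values of $p$. Call $[v_i,v_{i+1})$ *gap $i$*, and let $d_i$ be its length.

*Step 1: the target.* The function $K_0=\max(V-\varepsilon,V_0)$ is convex, and $V_0\le K_0\le U_p$ by Lemma 2.1. We have $U_p(\theta)=\mu-\theta$ for $\theta<v_1$ and $U_p(\theta)=0$ for $\theta\ge v_n$, so $K_0=U_p$ on these two rays.

Obtain $K$ by replacing $K_0$ with its chord on every gap. Then $K$ is convex and $K\ge K_0$. Also $K\le U_p$, because $U_p$ is affine on each gap. Let $\nu_i\ge0$ be the increase in the slope of $K$ at $v_i$.

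For any predictor $r$ with values among the $v_i$, the *slack* $\Lambda=U_r-K$ is affine on each gap and vanishes on the two rays. Put
$$A_i=\Lambda(v_i),\qquad B_i=\Lambda(v_{i+1}-),\qquad\sigma_i=(B_i-A_i)/d_i\qquad(1\le i<n),$$
and $B_0=A_n=\sigma_0=\sigma_n=0$. Computing the jump of $\Lambda$ and its change of slope at $v_i$ gives
$$e_i:=\mathbf E\big[(\mathbf y-v_i)\mathbf 1[r=v_i]\big]=B_{i-1}-A_i,\qquad w_i:=\Pr[r=v_i]=\nu_i+\sigma_i-\sigma_{i-1}.\tag{2}$$

*Step 2: using up the slack.* A *move* picks an index $i$ and a probability $f$. When $r=v_i$, it changes the prediction to a fixed neighboring value with probability $f$, using fresh randomness. We allow a move up to $v_{i+1}$ if $e_i\le0$, and a move down to $v_{i-1}$ if $e_i\ge0$. A move changes $\Lambda$ only on the gap that it crosses.

Start with $r=p$, so that all $A_i,B_i\ge0$. We will preserve these inequalities.

First, for $i=1,\dots,n-1$, we make $B_i=0$. When we reach $i$, we have $B_{i-1}=0$, so $e_i=-A_i\le0$ and we may move up from $v_i$. On gap $i$, this changes $\Lambda(\theta)$ by
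$$f\,\mathbf E\big[(\mathbf y-\theta)\mathbf 1[r=v_i]\big]=-f\big(A_i+w_i(\theta-v_i)\big).$$
Thus $A_i$ becomes $(1-f)A_i\ge0$, and $B_i$ becomes $B_i-f(A_i+w_id_i)$. Since $\nu_i\ge0$ and $\sigma_{i-1}\le0$, Equation (2) gives $w_i\ge\sigma_i$, that is, $A_i+w_id_i\ge B_i$. Hence some $f\in[0,1]$ makes $B_i$ zero.

Second, for $i=n-1,\dots,1$, we make $A_i=0$. When we reach $i$, every $B_j$ is zero and $A_{i+1}=0$. Equation (2) gives
$$e_{i+1}=0,\qquad w_{i+1}=\nu_{i+1}+A_i/d_i.$$
So we may move probability mass $A_i/d_i$ down from $v_{i+1}$. This mass has label mean $v_{i+1}$. The move therefore subtracts $(A_i/d_i)(v_{i+1}-\theta)$ from $\Lambda(\theta)$ on gap $i$, which is all of the slack there.

Let $r_0=p,r_1,\dots,r_T$ be the predictors produced, where $T=2n-2$. At the end, $U_{r_T}=K$. So $r_T$ is calibrated by (2), and $r_T\in\mathrm{OP}_\varepsilon(\mathcal C)$ by Lemma 2.1.

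*Step 3: reversing time.* Set $p_t=r_{T-t}$, and let $\mathcal F_t$ be generated by $p_0,\dots,p_t$. The predictors $p_0,\dots,p_{t-1}$ were computed from $p_t$ and fresh randomness, so $m_t=\mathbf E[\mathbf y\mid p_t]$. In particular, $m_0=p_0$. Where $p_{t-1}>p_t$, the rule for upward moves gives $m_t\le p_t$. Where $p_{t-1}<p_t$, the rule for downward moves gives $m_t\ge p_t$. So $p_t$ always lies between $p_{t-1}$ and $m_t$. ∎

**A characterization through multicalibration.** Call $\tilde c$ a *twin* of $c$ if $(\tilde c,\mathbf y)$ and $(c,\mathbf y)$ have the same law. Twins have the same expected losses, so omniprediction cannot tell them apart.

**Corollary 3.3.** *A finitely valued $p$ lies in $\mathrm{OP}_0(\mathcal C)$ if and only if it is the end of a chain whose start $q$ is perfectly multicalibrated up to twins: every $c\in\mathcal C$ has a twin with $\mathbf E[\tilde c\,(\mathbf y-q)\mid q]=0$.*

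*Proof.* By Theorem 3.2, it suffices to show that a calibrated $q$ has this property exactly when $q\in\mathrm{OP}_0(\mathcal C)$. We may assume $0<\mu<1$. If the twins exist, then for Boolean $c$,
$$\mathbf E[(\mathbf y-\theta)c]=\mathbf E[(q-\theta)\tilde c]\le\mathbf E(q-\theta)_+=U_q(\theta).$$
Conversely, if $q\in\mathrm{OP}_0(\mathcal C)$, then $\mathbf E(q-\theta)_+\ge V(\theta)\ge\mathbf E(\mathbf E[\mathbf y\mid c]-\theta)_+$ for every $c\in\mathcal C$. By Theorem 2.3, some randomized function $\tilde c$ of $q$ is a twin of $c$. It is independent of $\mathbf y$ given $q$, so $\mathbf E[\tilde c\,(\mathbf y-q)\mid q]=0$. ∎

**Remark 3.4.** Twins cannot be avoided. Let $\mathbf y$ be uniform, and let $c,p\in\{1/4,3/4\}$ be calibrated and independent given $\mathbf y$. Let $\mathcal C$ consist of the post-processings of $c$, so that $p\in\mathrm{OP}_0(\mathcal C)$. Every nontrivial step of a chain strictly lowers the squared loss, and $p$ has the same squared loss as $c$. So a chain from $\mathrm{OP}_0(\mathcal C)$ to $p$ must start at $p$. But $\mathbf E[c(\mathbf y-p)]=3/64$.

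**Approximate omnipredictors.** Theorem 3.2 assumes a finite range and no regret against constants. A small perturbation provides both.

**Theorem 3.5.** *Let $0<\varepsilon\le1/2$ and $p\in\mathrm{OP}_\varepsilon(\mathcal C)$. There is a chain of length $T=O(1/\varepsilon)$ with $p_0\in\mathrm{OP}_{2\varepsilon}(\mathcal C)$ and $\mathbf E|p_T-p|=O(\varepsilon\log^2(1/\varepsilon))$.*

*Proof.* Round $p$ up to a multiple of $1/\lceil1/\varepsilon\rceil$. The rounded predictor exceeds $\theta$ exactly when $p$ exceeds a certain $\theta'\in[\theta-\varepsilon,\theta]$. So its $U$-value at $\theta$ is at least $U_p(\theta')-\varepsilon\ge V(\theta)-2\varepsilon$. We may therefore assume that $p$ has $O(1/\varepsilon)$ values and lies in $\mathrm{OP}_\delta(\mathcal C)$, where $\delta=2\varepsilon$.

Let $z=\mathbf E[\mathbf y\mid p]$, and write $U_p=P-Q$ with
$$P(\theta)=\mathbf E\big[(z-\theta)_+\mathbf 1[p>\theta]\big],\qquad Q(\theta)=\mathbf E\big[(\theta-z)_+\mathbf 1[p>\theta]\big]\le P(\theta)+\delta.$$
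The function $P$ is nonincreasing and right-continuous, and $P(1)=0$. Draw an independent $\xi\in[\mu,1]$ with distribution function $\delta/(P(\theta)+\delta)$ on that interval. Round it down to $\xi'\in\mu+\delta\mathbb Z$, and set $p'=\min(p,\max(z,\xi'))$.

The predictor $p'$ has $O(1/\varepsilon)$ values. It lies between $p$ and $z=\mathbf E[\mathbf y\mid p,\xi']$, so no proper loss increases. For $\theta\in[\mu,1]$,
$$U_{p'}(\theta)=P(\theta)-Q(\theta)\Pr[\xi'>\theta]\ge P(\theta)-Q(\theta)\frac{P(\theta)}{P(\theta)+\delta}\ge0.$$

Next we bound the distance moved. For $k\ge\mu$ and $t>0$,
$$t\Pr[p>k+t]=\mathbf E\big[(z-k)\mathbf 1[p>k+t]\big]-U_p(k+t)\le P(k)+\delta.$$
Integrating this tail bound gives $\mathbf E(p-k)_+\le(P(k)+\delta)\ln(e/\delta)$. If we generate $\xi$ from a uniform variable $\omega$ by inverting its distribution function, then $P(\xi)+\delta\le\min(2,\delta/\omega)$. Hence
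$$\mathbf E|p-p'|\le\delta+\mathbf E(p-\xi)_+\le\delta+\delta\ln^2(2e/\delta).$$

Finally, apply the same construction to $(1-\mathbf y,1-p')$ and reflect back, obtaining $p''$. Again no proper loss increases, so $U_{p''}(\theta)\ge0$ still holds for $\theta\ge\mu$. The reflected guarantee reads $U_{p''}(\theta-)\ge\mu-\theta$ for $\theta\le\mu$. By right-continuity, $U_{p''}\ge V_0$, and Theorem 3.2 applies to $p''$. ∎

**More than two labels.** Now let $\mathbf y$ be a random vertex of a probability simplex $\Delta$, and let predictors take values in $\Delta$. Proper losses and chains are defined as before, with "between" meaning "on the segment joining." The following theorem characterizes multiclass omnipredictors when it is applied to $q=\mathbf E[\mathbf y\mid c]$ for each finitely valued benchmark $c$.

**Theorem 3.6.** *Let $p,q$ be finitely valued, with $q$ calibrated, and let $z=\mathbf E[\mathbf y\mid p]$. The following are equivalent:*

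*(a) $\mathbf E[\ell(\mathbf y,p)]\le\mathbf E[\ell(\mathbf y,q)]$ for every proper loss $\ell$.*

*(b) There is a sequence of chains, each on its own probability space, along which $p_0\to q$ and $(p_T,m_T)\to(p,z)$ in distribution.*

*Proof.* Let $F$ be the set of values of $p$ and $q$. Call affine functions $(S_v)_{v\in F}$ a *proper family* if $S_v(v)\le S_{v'}(v)$ for all $v,v'\in F$. Every proper loss restricts to a proper family.

Conversely, every proper family is a limit of restrictions of continuous proper losses. To see this, add $\eta(\|v\|^2-2\langle m,v\rangle)$ to $S_v(m)$ for a small $\eta>0$, which makes the inequalities strict for $v'\neq v$. The concave function $\min_vS_v$ then agrees with $S_v$ near each $v\in F$. This remains true after convolving it, on the affine hull of $\Delta$, with a narrow, smooth, symmetric kernel. The tangent planes of the result form a continuous proper loss.

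Hence (a) is equivalent to its version for continuous losses, and also to
$$\mathbf E[S_p(z)]\le\mathbf E[S_q(q)]\quad\text{for every proper family.}\tag{3}$$
If (b) holds, then (1) gives $\mathbf E[\ell(m_T,p_T)]\le\mathbf E[\ell(p_0,p_0)]$. Passing to the limit for continuous $\ell$ proves (a).

Now assume (3). It is preserved when we apply to $p$, $z$ and $q$ the same homothety shrinking $\Delta$ toward its center. Since (b) is preserved under limits, we may assume that $F$ lies in the relative interior of $\Delta$.

Let $\mathcal R$ be the set of laws of $(p_T,m_T)$ over chains in which $p_0$ has the law of $q$. This set is convex: toss a coin at time $0$, and pad the shorter chain with idle steps. If the law of $(p,z)$ is outside its weak closure, the separation theorem gives a continuous $\varphi$ on $\Delta\times\Delta$ with
$$\mathbf E[\varphi(p,z)]>\sup_{\pi\in\mathcal R}\int\varphi\,d\pi.$$

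Define $W(v,m)=\sup\mathbf E[\varphi(p_T,m_T)]$. The supremum is over all $T$, all $\Delta$-valued martingales on finite filtered spaces with $m_0=m$, and all adapted sequences with $p_0=v$ and $p_t$ between $p_{t-1}$ and $m_t$. This bounded function has three properties:

- $W\ge\varphi$, since we can take $T=0$.
- $W(v,\cdot)$ is concave, since the first step can split $m$ while the prediction stays at $v$.
- $W(v,m)\ge W(m,m)$, since the first step can keep $m$ fixed and move the prediction to $m$.

For each $v\in F$, choose an affine $S_v\ge W(v,\cdot)$ with equality at the interior point $v$. These functions form a proper family, because $S_v(v)=W(v,v)\le W(v',v)\le S_{v'}(v)$. By (3),
$$\mathbf E[\varphi(p,z)]\le\mathbf E[S_p(z)]\le\mathbf E[S_q(q)]=\mathbf E[W(q,q)]\le\sup_{\pi\in\mathcal R}\int\varphi\,d\pi.$$
For the last inequality, draw $q$, run a nearly optimal process from $(q,q)$, and then draw the label from $m_T$. This contradicts the choice of $\varphi$. ∎

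## 4 Omniprediction and Bias

We return to binary labels and determine which distributions an omnipredictor can have. Each threshold $\theta$ permits an interval of values for $\Pr[p>\theta]$. The next lemma shows that these intervals move monotonically, so that the choices at different thresholds can be made consistently.

**Lemma 4.1.** *Let $G:[0,1]\to\mathbb R$ be concave and continuous, and let $K:\mathbb R\to\mathbb R$ be convex with slopes in $[-1,0]$. Suppose that $I(\theta)=\{s:G(s)-\theta s\ge K(\theta)\}$ is nonempty for every real $\theta$. Then $I(\theta)$ is a closed interval, and both of its endpoints are nonincreasing in $\theta$.*

*Proof.* The first claim follows from concavity and continuity. Fix $\theta$, and let $-s_0$ be a subgradient of $K$ at $\theta$. For every $t$,
$$K(\theta)+\theta s_0\le K(t)+ts_0\le\max_s\big(G(s)-t(s-s_0)\big).$$
By concave duality, the infimum of the right side over $t$ is $G(s_0)$. So $s_0\in I(\theta)$. Next, if $s\in I(t)$ and $(t-\theta)(s-s_0)\ge0$, then
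$$G(s)-\theta s\ge K(t)+(t-\theta)s\ge K(\theta)+(t-\theta)(s-s_0)\ge K(\theta).$$
Thus for $t>\theta$, each point of $I(t)$ is below $s_0$ or lies in $I(\theta)$. For $t<\theta$, each is above $s_0$ or lies in $I(\theta)$. These give the claims for the upper and lower endpoints, respectively. ∎

**From cutoffs to predictors.** Given $u:\mathcal X\to[0,1]$ and a nonincreasing $\tau:[0,1)\to[0,1]$, define
$$p_\tau=\sup\big(\{0\}\cup\{\theta:u<\tau(\theta)\}\big).$$
The event $\{p_\tau>\theta\}=\{u<\tau(\theta+)\}$ is the increasing limit of $\{u<\tau(t)\}$ as $t\downarrow\theta$. Since $V$ is continuous, Lemma 2.1 gives
$$\mathbf E\big[(\mathbf y-\theta)\mathbf 1[u<\tau(\theta)]\big]\ge V(\theta)-\varepsilon\ \text{ for all }\theta\in[0,1)\quad\Longrightarrow\quad p_\tau\in\mathrm{OP}_\varepsilon(\mathcal C).\tag{4}$$

In this section, $u$ is the *rank*: a uniform variable of which $p^*$ is a nonincreasing function, with ties broken at random. The function $G(s)=\mathbf E[\mathbf y\mathbf 1[u<s]]$ is concave and continuous. It is the maximum of $\mathbf E[\mathbf y\mathbf 1_S]$ over subsets $S$ of the domain of probability $s$. Since $\max_s(G(s)-\theta s)\ge V(\theta)$, Lemma 4.1 applies with $K=V-\varepsilon$. Write $I(\theta)=[a(\theta),b(\theta)]$.

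**Theorem 4.2.** *A probability measure $\lambda$ on $[0,1]$ is the law of some $p\in\mathrm{OP}_\varepsilon(\mathcal C)$ if and only if*
$$a(\theta)\le\lambda((\theta,1])\le b(\theta)\qquad\text{for all }\theta\in[0,1).$$
*The possible values of $\mathbf E[p]$ form the interval $\big[\int_0^1a,\int_0^1b\big]$.*

*Proof.* If $p\in\mathrm{OP}_\varepsilon(\mathcal C)$ and $s=\Pr[p>\theta]$, then $V(\theta)-\varepsilon\le U_p(\theta)\le G(s)-\theta s$. So $s\in I(\theta)$. For the converse, apply (4) with $\tau(\theta)=\lambda((\theta,1])$. For the last claim, apply (4) to convex combinations of $a$ and $b$, which are nonincreasing by Lemma 4.1, and use $\mathbf E[p_\tau]=\int_0^1\tau$. ∎

**Theorem 4.3.**

*(i) Every $p\in\mathrm{OP}_\varepsilon(\mathcal C)$ has $\mathsf{EAE}(p)\le1/e+\varepsilon$.*

*(ii) The end of a chain of length $T\ge1$ has $\mathsf{EAE}$ at most $(T/(T+1))^{T+1}$.*

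*(iii) For $\mathcal C=\mathcal C_0$ and $\varepsilon=0$, each bound is attained on some instance, the second by a predictor with $T+1$ values.*

*Proof.* By the symmetry $(\mathbf y,p)\mapsto(1-\mathbf y,1-p)$, it suffices to bound $\mathbf E[p]-\mu$ from above.

(i) Put $k=\mu+\varepsilon$. From $U_p\ge-\varepsilon$ we get $\theta\Pr[p>\theta]\le k$. If $k\le1$, integration gives $\mathbf E[p]\le k+k\ln(1/k)\le k+1/e$. If $k>1$, then $\mathbf E[p]<k$.

(ii) Let $M_t=\max(m_0,\dots,m_t)$. By induction, $p_t\le M_t$. It remains to prove the maximal inequality of [DP80], which we do for completeness. With the convention $0/0=1$, we have $M_t-M_{t-1}=m_t(1-M_{t-1}/M_t)$. The AM–GM inequality and $M_T\le1$ give
$$\mathbf E[M_T]-\mu=\mathbf E\Big[\mathbf y\sum_{t=1}^T\Big(1-\frac{M_{t-1}}{M_t}\Big)\Big]\le T\,\mathbf E\big[\mathbf y(1-m_0^{1/T})\big]=T\,\mathbf E\big[m_0(1-m_0^{1/T})\big].$$
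The maximum of $Tm(1-m^{1/T})$ over $m\in[0,1]$ is $(T/(T+1))^{T+1}$.

(iii) Let $p^*$ be Boolean, so that $\mathbf y=\mathbf 1[u<\mu]$. The predictor $p=\min(1,\mu/u)$ has $U_p=V_0$ and $\mathbf E[p]-\mu=\mu\ln(1/\mu)$. This equals $1/e$ at $\mu=1/e$.

For the second bound, let $\gamma=T/(T+1)$ and $\mu=\gamma^T$. Let $\mathcal F_t$ be generated by the events $\{u<\gamma^j\}$ for $j\le t$. Then $m_t=\gamma^{T-t}\mathbf 1[u<\gamma^t]$, and $p_t=M_t$ is a chain. Each step raises the mean by $\gamma^T(1-\gamma)$, for a total of $\gamma^{T+1}$. The final values are $\gamma^T,\dots,\gamma,1$. ∎

The bound in (ii) is strictly increasing in $T$. So some perfect omnipredictors with $n$ values need $n-1$ steps, and the length in Theorem 3.2 is optimal up to a factor of two.

**Remark 4.4.** Suppose, as in [CGK+26], that $p^*$ is Boolean and $|\mathbf E[c(p^*-1/2)]|\le\varepsilon$ for all $c\in\mathcal C$. Then $V\le V_0+2\varepsilon$. So $\min(1,\mu/u)$ lies in $\mathrm{OP}_{2\varepsilon}(\mathcal C)$, and its bias is $(\ln2)/2\pm O(\varepsilon)$, about $0.347$.

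## 5 Omniprediction and Group Parity

Partition $\mathcal X$ into finitely many groups $g$ of positive probability, with base rates $\mu_g\in(0,1)$. A *within-group $\varepsilon$-omnipredictor* lies in $\mathrm{OP}_\varepsilon(\mathcal C)$ under each conditional distribution. Thus each group may choose its own benchmark. Let $V_g$ be the function $V$ for group $g$, and let $R_g$ be the ROC region of $\mathbf x$ (equivalently, of $p^*$) in that group.

A predictor satisfies *statistical parity* if it is independent of the group. It satisfies *equalized odds* if it is independent of the group given $\mathbf y$.

Recall the obstruction of [KMR17]. Under equalized odds, accuracy in expectation in group $g$ reads
$$\mu_g=\mu_g\mathbf E[p\mid\mathbf y=1]+(1-\mu_g)\mathbf E[p\mid\mathbf y=0].$$
Two distinct base rates then force $p=\mathbf y$. By [CGK+26], perfect loss OI implies accuracy in expectation, so within-group loss OI meets the same obstruction. For omniprediction, the only obstructions are those that appear at a single threshold.

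**Theorem 5.1.** *Fix either statistical parity or equalized odds as the criterion. A within-group $\varepsilon$-omnipredictor satisfying it exists if and only if, for each $\theta\in[0,1)$, some Boolean classifier $h_\theta$ satisfies it and has*
$$\mathbf E[(\mathbf y-\theta)h_\theta\mid g]\ge V_g(\theta)-\varepsilon\qquad\text{for all }g.\tag{5}$$

*Proof.* For necessity, take $h_\theta=\mathbf 1[p>\theta]$. For sufficiency, we construct a variable $u\in[0,1]$ that satisfies the criterion and has two properties:

1. For each $g$, the map $s_g(\tau)=\Pr[u<\tau\mid g]$ is an increasing bijection of $[0,1]$, and $\mathbf E[\mathbf y\mathbf 1[u<\tau]\mid g]$ is a concave continuous function of $s_g(\tau)$.
2. For each Boolean $h$ satisfying the criterion, some $\tau$ has $\mathbf E[(\mathbf y-\theta)\mathbf 1[u<\tau]\mid g]\ge\mathbf E[(\mathbf y-\theta)h\mid g]$ for all $g$ and all $\theta\in[0,1]$.

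For statistical parity, let $u$ be the rank within one's own group, and take $\tau=\mathbf E[h]$.

For equalized odds, let $R=\bigcap_gR_g$. Its upper boundary, including any initial vertical segment, is a monotone concave path from $(0,0)$ to $(1,1)$. Write it as $(\alpha(\tau),\beta(\tau))$, where $\alpha(\tau)+\beta(\tau)=2\tau$. Consider a signal with distribution function $\alpha$ given $\mathbf y=0$ and $\beta$ given $\mathbf y=1$. Its likelihood ratio is nonincreasing. So its ROC region is bounded by this path and its reflection, and lies in every $R_g$.

By Theorem 2.3, we can generate such a signal $u$ from the features in each group. It satisfies equalized odds. Property 1 holds because $s_g=\mu_g\beta+(1-\mu_g)\alpha$ and $\mathbf E[\mathbf y\mid u,g]$ is nonincreasing in $u$. For Property 2, the common rates of $h$ form a point of $R$, and we take the highest point of $R$ with the same false positive rate.

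In both cases, let $J_g(\theta)$ be the set of $\tau$ for which $\mathbf 1[u<\tau]$ satisfies (5) in group $g$. For each $\theta\in[0,1)$, these sets have a common point by Property 2. They all contain $1$ when $\theta<0$, and $0$ when $\theta\ge1$. By Property 1 and Lemma 4.1, they are closed intervals with nonincreasing endpoints.

Therefore $\tau(\theta)=\min_g\max J_g(\theta)$ is nonincreasing and lies in every $J_g(\theta)$. By (4), $p_\tau$ is an $\varepsilon$-omnipredictor in each group. It satisfies the criterion because it is a function of $u$. ∎

For constant benchmarks, we can solve (5) explicitly. Let $o_g=\mu_g/(1-\mu_g)$ and $\rho=o_{\max}/o_{\min}$. Part (i) below is Theorem 1.3.

**Corollary 5.2.** *Let $\mathcal C=\mathcal C_0$.*

*(i) A perfect within-group omnipredictor with equalized odds exists if and only if every $R_g$ contains the curve $\beta=\rho\alpha/(1+(\rho-1)\alpha)$, $\alpha\in[0,1]$.*

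*(ii) If $p^*$ is Boolean, a perfect within-group omnipredictor with statistical parity exists if and only if $\sqrt{\mu_{\min}}+\sqrt{1-\mu_{\max}}\ge1$.*

*Proof.* (i) The case $\rho=1$ is trivial. Put $\kappa=\theta/((1-\theta)o_{\min})$. Classifiers with equalized odds attain exactly the rates $(\alpha,\beta)\in R$, and (5) becomes
$$\beta\ge\kappa\alpha,\qquad1-\beta\le(\kappa/\rho)(1-\alpha).$$
The point $(1,1)$ satisfies these when $\kappa\le1$, and $(0,0)$ does when $\kappa\ge\rho$. For $1<\kappa<\rho$, as in [RV21], the inequalities define a wedge with apex
$$Z_\kappa=\Big(\frac{\rho-\kappa}{\kappa(\rho-1)},\ \frac{\rho-\kappa}{\rho-1}\Big).$$
Its edges point in the directions $Z_\kappa-(0,0)$ and $Z_\kappa-(1,1)$. So $Z_\kappa$ is a convex combination of $(0,0)$, $(1,1)$ and any given point of the wedge. Hence $R$ meets the wedge if and only if $Z_\kappa\in R$. As $\kappa$ ranges over $(1,\rho)$, the apex traces the stated curve apart from its endpoints.

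(ii) Here $G(s)=\min(s,\mu_g)$ in group $g$. So (5) permits exactly the acceptance rates from $(\mu_g-\theta)_+/(1-\theta)$ to $\min(1,\mu_g/\theta)$. These intervals have a common point if and only if
$$\theta^2-(\mu_{\min}+\mu_{\max})\theta+\mu_{\min}\ge0.$$
This holds for all $\theta\in[0,1)$ if and only if $\mu_{\min}+\mu_{\max}\le2\sqrt{\mu_{\min}}$, which rearranges to the claim. ∎

**Remark 5.3.** The same curve gives a sufficient condition for informative benchmarks. Let $\mathcal C$ consist of the post-processings of a finitely valued score $c$ that satisfies equalized odds. Suppose the features also include $\mathbf y\ln\rho+\zeta$, where $\zeta$ is independent standard logistic noise. The ROC curve of this feature is the curve in (i). On each level set of $c$, either the label is determined, or all the odds $o_g$ are multiplied by the same factor. Applying (i) on each level set of the second kind, and predicting the label on the others, gives a perfect within-group omnipredictor for $\mathcal C$ with equalized odds.

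**AI usage.** This manuscript, including its proofs, was produced by an AI model.
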